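\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\fC}{\mathfrak C}
\newcommand{\bC}{\bar{\mathfrak C}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\lb}{\lambda}
\newcommand{\hb}{\hat\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The LASSO under a Gaussian mixture design]
{The exact correction term and the optimal tuning of the LASSO under a Gaussian mixture design}
\author{Claude}
\date{Autonomous unpublished manuscript}

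\begin{abstract}
Consider the regression model $y=X\beta+z$, where the $p$ columns of $X$ are normalized Gaussian perturbations, of relative size $\omega$, of $K$ centers. Assoweh, Caron and Chr\'etien bounded the prediction error of the LASSO in this model by the fast rate plus a correction that is unbounded in $\beta$.

We determine the true correction for sparse $\beta$. It is an explicit function of $\beta$, it gives the error from above and from below up to the fast rate, and it vanishes when the coefficients in each cluster share a sign. We also prove an oracle inequality with leading constant one. Finally, for well-conditioned centers, we show that the worst-case risk of the optimally tuned LASSO over $s$-sparse vectors is of order
\[
\sigma^2\Big(s\log\frac{ep}{s}+\frac{s}{\omega^2}\log\Big(1+\frac{K\omega^2}{s}\Big)\Big).
\]
The upper bound holds for arbitrary centers. When $K=O(\log p)$, as in the earlier work, it is the minimax rate.
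\end{abstract}

\maketitle

\section{Introduction}

This paper is about the estimation of $X\beta$ from $y=X\beta+z$, where $X\in\R^{n\times p}$ has columns of unit norm and $z\sim\mathcal N(0,\sigma^2I)$. The estimator we study is the LASSO \cite{Tib}, that is, any
\begin{equation}\label{lasso}
\hb=\hb_\lb\in\operatorname*{Argmin}_{b\in\R^p}\ \tfrac12\|y-Xb\|_2^2+\lb\|b\|_1,\qquad \lb>0.
\end{equation}
If $\beta$ is $s$-sparse and $\lb$ is a suitable multiple of $\sigma\sqrt{\log p}$, its squared prediction error is $O(\lb^2s)$ under a restricted eigenvalue condition \cite{BRT}. The same holds for most $\beta$ under an incoherence condition \cite{CP}. This is called the fast rate.

Both conditions exclude nearly parallel columns. To allow for such columns, Assoweh, Caron and Chr\'etien \cite{ACC} draw them from a Gaussian mixture and impose incoherence on the centers only. Their bound is the fast rate plus a correction. The correction is the cost of replacing $\beta$ by a proxy $\beta^*$ that uses one column per cluster, and it tends to infinity with the size of $\beta$.

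We show that the LASSO does not pay this cost. What it loses is the part of the signal that the penalty removes by cancelling positive against negative coefficients inside a cluster. We prove three results.
\begin{itemize}
\item Theorem \ref{thA} is an oracle inequality in which $\beta^*$ may be replaced by any sparse vector with one sign per cluster. If $\beta$ is such a vector, there is no correction.
\item Theorem \ref{thB} identifies the correction for arbitrary signs, from above and from below, with constant one.
\item Theorem \ref{thC} gives the order of the worst-case risk under the best tuning. For as few clusters as in \cite{ACC}, a smaller $\lb$ removes the correction for all signs, and incoherence is not needed even for the centers.
\end{itemize}

\section{Earlier results on the LASSO}

\subsection{Background}
Throughout, $p\ge2$, and $C,c$ are positive absolute constants whose values may change. The optimality conditions for \eqref{lasso} are
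\begin{equation}\label{kkt}
\|X^t(y-X\hb)\|_\infty\le\lb,\qquad \ip{y-X\hb}{X\hb}=\lb\|\hb\|_1 .
\end{equation}
They have the following standard consequence, which is the starting point of the sharp oracle inequalities of \cite{KLT}.

\begin{lem}\label{basic}
Let $b$ be supported in $S$, let $g\in[-1,1]^S$ satisfy $g_j=\sgn b_j$ whenever $b_j\ne0$, and put $h=\hb-b$. Then
\[
\ip{X(\hb-\beta)}{Xh}\le\ip{z}{Xh}-\lb\ip{g}{h_S}-\lb\|h_{S^c}\|_1 .
\]
\end{lem}

\begin{proof}
By \eqref{kkt} and convexity,
$\ip{y-X\hb}{Xh}\ge\lb(\|\hb\|_1-\|b\|_1)\ge\lb\ip g{h_S}+\lb\|h_{S^c}\|_1$.
\end{proof}

\subsection{Statistical viewpoint}
We use the notation of Section \ref{mix}; two columns of the same cluster have correlation about $1-\omega^2$. For $\lb=2\sigma\sqrt{2\alpha\log p}$, the main theorem of \cite{ACC} states that, with high probability,
\begin{equation}\label{old}
\|X(\hb-\beta)\|_2^2\le\frac{3\lb s^*}{1-r^*}\Big(\frac32\lb+\sqrt{1+r^*}\,D\Big)+D^2,
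\qquad D=\|X(\beta^*-\beta)\|_2 .
\end{equation}
Here $s^*$ is the sparsity of $\beta^*$, and $r^*$ is at least the isometry defect of the active centers. The hypotheses include incoherent centers, a random support and random signs, $K=O(\log p)$, large clusters, and $\omega=O(n^{-1/2})$ when the other parameters are fixed. We do not use \eqref{old} in our proofs.

The general oracle inequalities of Dalalyan, Hebiri and Lederer \cite{DHL} and of Bellec, Lecu\'e and Tsybakov \cite{BLT} involve compatibility or restricted eigenvalue factors, which ignore signs. If the support consists of $s/2$ pairs, each inside a cluster, the sum of the pair differences shows that their remainder is at least $c\lb^2s/\omega^2$. For incoherent centers and coherent signs we obtain $C\lb^2s$, however small $\omega$ is.

Bellec \cite{Bel18} and van de Geer \cite{vdG17,vdG18} express the bias at large signals through variational quantities that do see the signs. For independent Gaussian rows, \cite{vdG18} also relates the error to that of a noiseless LASSO, and Theorem \ref{thB} is in that spirit. Lecu\'e and Shang \cite{LS} give explicit two-sided bounds, up to constants, for Gaussian rows with a diagonal covariance, which excludes clusters.

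It is known that correlations call for a smaller $\lb$; see \cite{HL,DHL}, and \cite[Proposition 3]{Liu} for the noise level of clustered columns. For Gaussian rows, Kelner, Koehler, Meka and Rohatgi \cite{KKMR} show that $K$ large eigenvalues can be tolerated at an additive cost of order $K$. Theorem \ref{thC} has this cost when $K\le s/\omega^2$ and a smaller one beyond, and it shows that both are unavoidable for the LASSO. Particular designs on which every tuning fails were constructed in \cite{DHL,ZWJ}; those of \cite{ZWJ} also use nearly collinear pairs.

\section{The mixture model and an outline of the main result}

\subsection{The mixture model}\label{mix}

\subsubsection{The design}
Partition $\{1,\dots,p\}$ into nonempty clusters $\cJ_1,\dots,\cJ_K$. Let $k_j$ be the cluster of $j$, and put $\cK_S=\{k_j:j\in S\}$. The centers $\fC_1,\dots,\fC_K$ are unit vectors and form a matrix $\fC\in\R^{n\times K}$. As in \cite{ACC}, $X_j$ is the normalization of $\fC_{k_j}+\mathfrak sG_j$, where $\mathfrak s>0$ and $G\in\R^{n\times p}$ has independent $\mathcal N(0,1)$ entries. The noise $z$ is independent of $G$. Put
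\[
\omega^2=\frac{n\mathfrak s^2}{1+n\mathfrak s^2}\in(0,1),\qquad \bC_k=\sqrt{1-\omega^2}\,\fC_k,\qquad H=\frac{G}{\sqrt n},
\]
and let $M\in\R^{n\times p}$ have columns $\bC_{k_j}$. Then
\[
X_j=Y_j/\|Y_j\|_2,\qquad Y=M+\omega H .
\]

The proxy $\beta^*$ of \cite{ACC} puts the sum $\sum_{j\in\cJ_k}\beta_j$ on the column of $\cJ_k$ closest to $\fC_k$, for each $k$. We call a vector \emph{sign-coherent} if no cluster contains both a positive and a negative entry of it. Such a vector has one sign for each cluster that it meets. In particular $\beta^*$ is sign-coherent.

\subsubsection{The centers}
For $\cK\subset\{1,\dots,K\}$ and $\theta\in[-1,1]^{\cK}$, let
\[
\Gamma(\theta)=\min\big\{\|w\|_2:\ \ip{w}{\bC_k}=\theta_k\ (k\in\cK),\ \ |\ip w{\bC_k}|\le\tfrac14\ (k\notin\cK)\big\},
\]
with $\min\emptyset=\infty$. This is the norm of a dual certificate, as in \cite{CP}; see also the interpolating vectors of \cite{OG}. Our upper bounds depend on the geometry of the centers only through $\Gamma$. We always have $\Gamma(0)=0$, and each of the two usual hypotheses controls $\Gamma$.

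\emph{Compatibility.} Suppose that $\|v_\cK\|_1-\frac14\|v_{\cK^c}\|_1\le\gamma\|\fC v\|_2$ for all $v$. Then no hyperplane strictly separates $\{\fC^tw:\|w\|_2\le\gamma\}$ from $\{\theta\}\times[-\frac14,\frac14]^{\cK^c}$. Hence $\Gamma(\theta)\le\gamma/\sqrt{1-\omega^2}$ for every $\theta$.

\emph{Incoherence.} Suppose that $\fC$ has coherence at most $c/\log K$, that $\cK$ is uniform among sets of a given size at most $cK/(\|\fC\|^2\log K)$, and that the $\theta_k$ have independent uniform signs. By \cite[proof of Theorem 1.3]{CP}, with probability $1-O(1/K)$,
\[
r:=\|\fC_\cK^t\fC_\cK-I\|\le\tfrac12,\qquad
\|\fC_{\cK^c}^t\fC_\cK(\fC_\cK^t\fC_\cK)^{-1}\theta\|_\infty\le\tfrac14 .
\]
There $|\theta_k|=1$, but the signs enter only through Hoeffding's inequality, which allows $|\theta_k|\le1$. Taking $w$ proportional to $\fC_\cK(\fC_\cK^t\fC_\cK)^{-1}\theta$ gives
\begin{equation}\label{gamma}
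\Gamma(\theta)^2\le\frac{|\cK|}{(1-r)(1-\omega^2)} .
\end{equation}

\subsubsection{The cancelled part of $\beta$}\label{cancel}
Let $T$ be the support of $\beta$. For $k\in\cK_T$, $\theta_k\in[-1,1]$ and $j\in\cJ_k$, let
\[
d_j=\text{the projection of $\beta_j$ onto }\Big[-(1+\theta_k)\frac{\lb}{\omega^2},\ (1-\theta_k)\frac{\lb}{\omega^2}\Big].
\]
Each $d_j$ is continuous and nonincreasing in $\theta_k$, nonnegative at $\theta_k=-1$ and nonpositive at $\theta_k=1$. We may therefore choose $\theta_k$ so that $\sum_{j\in\cJ_k}d_j=0$, and the $d_j$ do not depend on the choice. We call $\theta=(\theta_k)_{k\in\cK_T}$ a \emph{multiplier} of $\beta$. Set $d_j=0$ on the other clusters. Then $d$ is supported in $T$ and $Md=0$. Our correction term is
\[
\Delta=\Delta_\lb(\beta)=\omega\|d\|_2 .
\]

\begin{lem}\label{delta}
Let $s_k^+$ and $s_k^-$ count the positive and the negative entries of $\beta$ in $\cJ_k$.
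\begin{enumerate}
\item For $k_j\in\cK_T$, the number $g_j=\theta_{k_j}+\omega^2d_j/\lb$ lies in $[-1,1]$, and it equals $\sgn(\beta_j-d_j)$ when $\beta_j\neq d_j$.
\item We have
\[
\Delta^2\le\frac{4\lb^2}{\omega^2}\sum_{k\in\cK_T}\frac{s_k^+s_k^-}{s_k^++s_k^-}\le\frac{\lb^2|T|}{\omega^2}.
\]
The first inequality is an equality if $\min_{j\in T}|\beta_j|\ge2\lb/\omega^2$.
\item We have $\Delta\le\omega\|\beta-\beta^*\|_2$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (1) restates the definition of the projection.

For (2), fix $k$ and put $t_\pm=(1\mp\theta_k)\lb/\omega^2$. The positive and the negative entries of $d$ in $\cJ_k$ have the same total mass $a$. Thus $\sum_{j\in\cJ_k}d_j^2\le a(t_++t_-)$. Also $a\le s_k^\pm t_\pm$, so $a(s_k^++s_k^-)\le s_k^+s_k^-(t_++t_-)$. Now use $t_++t_-=2\lb/\omega^2$. These are equalities when every nonzero $\beta_j$ is sent to the endpoint on its side.

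For (3), the vectors $b=\beta-d$ and $\beta^*$ have the same cluster sums. Hence
$\omega^2\lb^{-1}\ip d{b-\beta^*}=\ip g{b-\beta^*}\ge\|b\|_1-\|\beta^*\|_1\ge0$.
It follows that $\|\beta-\beta^*\|_2=\|d+(b-\beta^*)\|_2\ge\|d\|_2$.
\end{proof}

For sparse $\beta$, the quantity $\omega\|\beta-\beta^*\|_2$ is essentially the $D$ of \eqref{old}; see \eqref{gram} below. As an example, let $i\ne j$ lie in one cluster and let $a>0$. For $\beta=a(e_i+e_j)$ we have $\Delta=0$. For $\beta=a(e_i-e_j)$ we have $\Delta=\sqrt2\min(\omega a,\lb/\omega)$. In both cases $D$ is of order $\omega a$.

\subsection{Main result}
Here is a simplified form of our first two theorems, for the tuning used in \cite{ACC}.

\begin{theo}\label{simple}
Let $\omega\le1/2$, $\alpha\ge1$, $1\le s\le p$, $\lb=2\sigma\sqrt{2\alpha\log p}$ and $n\ge C\alpha s\log p$. Each of the following holds with probability at least $1-2p^{-\alpha}$.
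\begin{enumerate}
\item Let $\beta$ be arbitrary. Let $b$, which may depend on $X$, be $s$-sparse and sign-coherent, with cluster signs $\theta$ such that $\Gamma(\theta)\le3\sqrt s$. Then
\[
\|X(\hb-\beta)\|_2^2\le\|X(b-\beta)\|_2^2+C\lb^2s .
\]
\item Let $\beta$ be $s$-sparse, with a multiplier $\theta$ such that $\Gamma(\theta)\le3\sqrt s$. If $\Delta_\lb(\beta)^2\le c\sigma^2n$, then
\[
\Big|\,\|X(\hb-\beta)\|_2-\Delta_\lb(\beta)\Big|\le C\lb\sqrt s .
\]
\end{enumerate}
\end{theo}

The condition on $\Gamma$ follows from \eqref{gamma}. There is no condition on the number or the sizes of the clusters. The condition $n\ge C\alpha s\log p$ is not imposed in \cite{ACC}. When it fails, however, the fast rate $\lb^2s$ is at least of order $\sigma^2n$, which is the risk of the trivial estimator $y$. The condition on $\Delta$ has the same meaning.

\section{The general results and their proofs}

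\subsection{Statements}

\subsubsection{Assumptions}
Fix an integer $1\le s\le p$ and real numbers $\alpha\ge1$, $0<\delta\le1/200$ and $0<q\le s/\omega^2$. Put
\[
L=\sqrt{2\log(p/s)},\qquad \Phi(q)=q\log(1+K/q).
\]
We shall use that $Kq/(K+q)\le\Phi(q)\le K$.

\begin{ass}\label{an}
For a sufficiently large absolute constant $C_0$,
\[
n\ge C_0\,\delta^{-4}\big(\alpha s\log p+\Phi(q)\big).
\]
\end{ass}

\begin{ass}\label{al}
The tuning parameter satisfies $\lb\ge4\sigma\omega L$.
\end{ass}

Under Assumption \ref{an}, Proposition \ref{cond} below provides an event $\mathcal E$, determined by the design alone, with $\bP(\mathcal E)\ge1-p^{-\alpha}$. In the next three theorems a design in $\mathcal E$ is fixed, and probabilities refer to $z$. Thus $\beta$, $b$ and $\theta$ may depend on $X$. For $x>0$ we write
\[
\rho=\sigma\sqrt{9s+3Ke^{-\lb^2/(8\sigma^2)}}+\sigma\sqrt{2x}.
\]

\subsubsection{The general theorems}

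\begin{theo}[Oracle inequality]\label{thA}
Let Assumptions \ref{an} and \ref{al} hold and let $\beta\in\R^p$. Let $b$ have support $S$ with $|S|\le s$, let $\theta\in[-1,1]^{\cK_S}$, and put
\[
B=\lb\Big(\Gamma(\theta)^2+\frac1{\omega^2}\sum_{j\in S}(\sgn b_j-\theta_{k_j})^2\Big)^{1/2}+\sigma L\sqrt s .
\]
If $B\le2\lb\sqrt q$, then with probability at least $1-e^{-x}$,
\[
\|X(\hb-\beta)\|_2^2\le\|X(b-\beta)\|_2^2+\big((1+4\delta)B+\rho\big)^2 .
\]
\end{theo}

\begin{theo}[Exact correction]\label{thB}
Let Assumptions \ref{an} and \ref{al} hold. Let $\beta$ be $s$-sparse, with $\theta$, $d$ and $\Delta$ as in Section \ref{cancel}, and put $B=\lb\Gamma(\theta)+\sigma L\sqrt s$. If $B\le2\lb\sqrt q$ and $\delta^2\Delta\le\lb\sqrt q/200$, then with probability at least $1-e^{-x}$,
\begin{align*}
\|X\hb-X(\beta-d)\|_2&\le(1+4\delta)B+4\delta^2\Delta+\rho,\\
\Big|\,\|X(\hb-\beta)\|_2-\Delta\Big|&\le(1+4\delta)B+5\delta^2\Delta+\rho .
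\end{align*}
\end{theo}

\begin{theo}[Optimal tuning]\label{thC}
Let Assumption \ref{an} hold with $q=s/\omega^2$, and put
\[
\mathcal R=\sigma^2\big(s\log(ep/s)+\Phi(s/\omega^2)\big).
\]
\begin{enumerate}
\item For arbitrary centers and $\lb=\sigma\max\{4\omega L,\sqrt{8\log(1+K/q)}\}$,
\[
\sup_{\|\beta\|_0\le s}\E\|X(\hb_\lb-\beta)\|_2^2\le C\mathcal R .
\]
\item Let $2\le s\le p/2$ and let every cluster have at least two elements. Put $m=\min(K,\lfloor q\rfloor)$, and suppose that $\frac12\|v\|_2\le\|\fC v\|_2\le2\|v\|_2$ for all $2m$-sparse $v$. Then some $s$-sparse $\beta$ satisfies
\[
\E\inf_{\lb>0}\|X(\hb_\lb-\beta)\|_2^2\ge c\mathcal R .
\]
\end{enumerate}
\end{theo}

\begin{rem}
Take $\lb=2\sigma\sqrt{2\alpha\log p}$, $x=\alpha\log p$, $b=\beta^*$, $s=s^*$ and $q=4s$ in Theorem \ref{thA}, with $\theta$ the signs of $\beta^*$. By \eqref{gamma}, as $\delta$, $\omega$ and $1/p$ tend to zero,
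\[
\|X(\hb-\beta)\|_2^2\le\frac{(4+o(1))\lb^2s^*}{1-r}+D^2 .
\]
So even with the proxy of \cite{ACC}, the term $\lb s^*D$ of \eqref{old} disappears and the constant $9/2$ decreases. If $\beta$ is sparse and sign-coherent, the choice $b=\beta$ removes $D^2$ too. The resulting bound is of order $\lb^2s^*+\sigma^2s\log(ep/s)$.
\end{rem}

\begin{rem}
Suppose that $K=O(\log p)$. Since $\Phi\le K$, we may take $q=s/\omega^2$ and $\delta^2$ of order $\sqrt{\alpha s\log p/n}$. The condition on $\Delta$ in Theorem \ref{thB} then holds for every $s$-sparse $\beta$, by Lemma \ref{delta}(2). Moreover, Theorem \ref{thA} with $\theta=0$ shows that $\lb=4\sigma\omega\sqrt{2\log p}$, which does not involve $s$, gives risk $O(\sigma^2s\log p)$. This holds for all centers, supports, signs and values of $\omega$.
\end{rem}

\begin{rem}
The minimax risk over $s$-sparse vectors is at most $C\sigma^2s\log(ep/s)$ for every design \cite{RT}. In the setting of Theorem \ref{thC}(2), Fano's lemma applied to the set $\cV_2$ of Section \ref{lower} gives the matching lower bound. The best-tuned LASSO is thus rate-optimal there if and only if $\Phi(s/\omega^2)=O(s\log(ep/s))$. The infimum over $\lb$ is inside the expectation, so data-driven tuning cannot change this.
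\end{rem}

\subsection{Preliminaries: conditions on the design and the noise}
For $|S|\le s$, let $J=\bigcup_{k\in\cK_S}\cJ_k$, which contains $S$. Define
\begin{gather*}
N(h)=\big(\|Mh\|_2^2+\omega^2\|h\|_2^2\big)^{1/2},\\
P_S(h)=\frac{\omega}{\sqrt s}\|h_{S^c}\|_1+\frac1{\sqrt q}\|h_{J^c}\|_1,\qquad W_S=N+P_S .
\end{gather*}

\begin{prop}\label{cond}
Under Assumption \ref{an}, there is an event $\mathcal E$ of probability at least $1-p^{-\alpha}$ on which the following hold.
\begin{enumerate}
\item For all $j$, $\|X_j-\bC_{k_j}\|_2\le(1+\delta^2)\omega$.
\item For all $|S|\le s$ and all $u,h\in\R^p$,
\begin{equation}\label{gram}
\big|\ip{Xu}{Xh}-\ip{Mu}{Mh}-\omega^2\ip uh\big|\le\delta^2W_S(u)W_S(h).
\end{equation}
\item Put $\eta_0=(1+\delta^2)\sigma\omega L$. For each $|S|\le s$ and $\lb,x>0$, with probability at least $1-e^{-x}$ over $z$,
\begin{equation}\label{noise}
\ip z{Xh}\le\rho\|Xh\|_2+\eta_0\|h_{S^c}\|_1+\frac\lb2\|h_{J^c}\|_1\quad\text{for all }h\in\R^p .
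\end{equation}
\end{enumerate}
\end{prop}

The proof is in Section \ref{check}. Taking $u=h$ in \eqref{gram} gives $N(h)\le\|Xh\|_2+\delta W_S(h)$, that is,
\begin{equation}\label{absorb}
(1-\delta)N(h)\le\|Xh\|_2+\delta P_S(h).
\end{equation}

\subsection{The prediction bounds}
A certificate in the style of \cite{CP} keeps a margin of order $\lb$ on all inactive columns. This is too expensive here, because a margin $\eta$ on the neighbours of the active columns costs $\eta\sqrt s/\omega$. By \eqref{noise}, however, those neighbours only need a margin of about $\sigma\omega L$. The two powers of $\omega$ then cancel. The effect is related to the self-regularization of nonnegative least squares \cite{Mei,SH}.

\begin{lem}\label{key}
Let $|S|\le s$, and let Assumption \ref{al}, \eqref{gram} and \eqref{noise} hold. Let $g\in[-1,1]^S$ and $\theta\in[-1,1]^{\cK_S}$, and let $d$ be any vector supported in $S$ with $Md=0$. Put $\Delta=\omega\|d\|_2$,
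\[
u_j=\lb(g_j-\theta_{k_j})-\omega^2d_j\quad(j\in S),\qquad
B=\Big(\lb^2\Gamma(\theta)^2+\frac{\|u\|_2^2}{\omega^2}\Big)^{1/2}+\sigma L\sqrt s .
\]
If $B\le2\lb\sqrt q$ and $\delta^2\Delta\le\lb\sqrt q/200$, then for all $h$,
\begin{align*}
\Psi(h)&:=\ip{z+Xd}{Xh}-\lb\ip g{h_S}-\lb\|h_{S^c}\|_1\\
&\phantom{:}\le\big((1+4\delta)B+4\delta^2\Delta+\rho\big)\|Xh\|_2 .
\end{align*}
\end{lem}

\begin{proof}
Put $t=2\delta B+2\delta^2\Delta$ and $\eta=\eta_0+\omega t/\sqrt s$. The hypotheses give $t\le0.03\lb\sqrt q$. Since $\omega\sqrt q\le\sqrt s$ and $\eta_0\le(1+\delta^2)\lb/4$, we get $\eta\le0.29\lb$. Hence
\begin{equation}\label{margin}
\eta-\eta_0=\frac{\omega t}{\sqrt s},\qquad \frac{\lb-3\eta}4\ge0.03\lb\ge\frac t{\sqrt q}.
\end{equation}

Let $w$ attain $\Gamma(\theta)$. We have $-\Gamma(\theta)\|Mh\|_2\le\ip w{Mh}=\sum_j\ip w{\bC_{k_j}}h_j$, and therefore
\begin{equation}\label{cert}
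0\le\Gamma(\theta)\|Mh\|_2+\sum_{j\in S}\theta_{k_j}h_j+\|h_{S^c}\|_1-\frac34\|h_{J^c}\|_1 .
\end{equation}
Since $W_S(d)=\Delta$, \eqref{gram} gives $\ip{Xd}{Xh}\le\omega^2\ip dh+\delta^2\Delta W_S(h)$. Insert this bound and \eqref{noise} in $\Psi(h)$, and add $\lb-\eta$ times \eqref{cert}. We obtain
\begin{align*}
\Psi(h)\le{}&\rho\|Xh\|_2+\lb\Gamma(\theta)\|Mh\|_2-\ip u{h_S}-\eta\sum_{j\in S}\theta_{k_j}h_j+\delta^2\Delta W_S(h)\\
&-(\eta-\eta_0)\|h_{S^c}\|_1-\frac{\lb-3\eta}4\|h_{J^c}\|_1 .
\end{align*}
By \eqref{margin}, the second line is at most $-tP_S(h)$. By the Cauchy--Schwarz inequality,
\begin{gather*}
\lb\Gamma(\theta)\|Mh\|_2-\ip u{h_S}\le(B-\sigma L\sqrt s)N(h),\\
-\eta\sum_{j\in S}\theta_{k_j}h_j\le\frac{\eta\sqrt s}{\omega}N(h)=\big((1+\delta^2)\sigma L\sqrt s+t\big)N(h).
\end{gather*}
Collecting terms,
\[
\Psi(h)\le\rho\|Xh\|_2+\big((1+\delta)^2B+3\delta^2\Delta\big)N(h)-(2\delta B+\delta^2\Delta)P_S(h).
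\]
Put $A=(1+4\delta)B+4\delta^2\Delta$. The coefficient of $N(h)$ is at most $(1-\delta)A$, so by \eqref{absorb} the middle term is at most $A\|Xh\|_2+\delta AP_S(h)$. Since $\delta A\le2\delta B+\delta^2\Delta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
Work on the event \eqref{noise}. Put $h=\hb-b$ and $R=(1+4\delta)B+\rho$. Lemmas \ref{basic} and \ref{key}, with $g=\sgn b_S$ and $d=0$, give $\ip{X(\hb-\beta)}{Xh}\le R\|Xh\|_2$. Hence
\[
\|X(\hb-\beta)\|_2^2-\|X(b-\beta)\|_2^2=2\ip{X(\hb-\beta)}{Xh}-\|Xh\|_2^2\le R^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
Work on the event \eqref{noise} for $S=T$. Put $b=\beta-d$ and $h=\hb-b$, so that $\hb-\beta=h-d$. Take $g$ from Lemma \ref{delta}(1), restricted to $T$. Lemma \ref{basic} then reads $\|Xh\|_2^2\le\Psi(h)$. For this $g$ we have $u=0$ in Lemma \ref{key}, which gives the first inequality. By \eqref{gram}, $|\|Xd\|_2^2-\Delta^2|\le\delta^2\Delta^2$, so $|\|Xd\|_2-\Delta|\le\delta^2\Delta$. The triangle inequality gives the second.
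\end{proof}

\begin{proof}[Proof of Theorem \ref{simple}]
Take $q=4s$, $x=\alpha\log p$ and $\delta^4=5C_0\alpha s\log p/n$. Then $\delta\le1/200$ if $C$ is large, and Assumption \ref{an} holds because $\Phi(4s)\le4s\log p$. Since $\omega\le1/2$ and $\sigma L\le\lb/2$, we have $q\le s/\omega^2$ and Assumption \ref{al} holds. In both parts $B\le\frac72\lb\sqrt s\le2\lb\sqrt q$ and $\rho\le\sigma\sqrt{12s}+\lb/2$. In part (2), $\Delta^2\le c\sigma^2n$ gives $\delta^2\Delta\le\lb\sqrt s/100$ if $c$ is small. Apply Theorems \ref{thA} and \ref{thB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thC}(1)]
Apply Theorem \ref{thA} with $b=\beta$ and $\theta=0$. Then $B\le\lb\sqrt q+\sigma L\sqrt s\le\frac54\lb\sqrt q$. Moreover
\[
\lb^2q\le\sigma^2\big(32s\log(p/s)+8\Phi(q)\big),\qquad
Ke^{-\lb^2/(8\sigma^2)}\le\frac{Kq}{K+q}\le\Phi(q).
\]
So the squared error exceeds $C(\mathcal R+\sigma^2x)$ with probability at most $e^{-x}$. Integrate over $x$.
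\end{proof}

\subsection{The lower bound}\label{lower}
We prove Theorem \ref{thC}(2). As in Bellec \cite{Bel17,Bel18}, a small $\lb$ lets the noise through, which is seen with a packing argument, and a large $\lb$ biases a strong signal. Here the noise has to be measured at two scales, between clusters and inside them.

\emph{Step 1: two packings.} For $1\le\ell\le\ell'$, there is a set $\cV\subset\{0,\pm1\}^{\ell'}$ of vectors with exactly $\ell$ nonzero entries, at mutual Euclidean distance at least $c\sqrt\ell$, with $\log|\cV|\ge c\ell\log(e\ell'/\ell)$. This follows from the Varshamov--Gilbert lemma and its sparse version \cite[Lemmas 4.7 and 4.10]{Mas}.

Choose one index in each cluster, and let $\cV_1\subset\R^p$ be such a set on these $K$ coordinates, with $\ell=m$. Next, the clusters contain at least $p/3$ disjoint pairs $\{i,j\}$, each inside one cluster. Take such a set indexed by these pairs, with $\ell=\lfloor s/2\rfloor$. Let $\cV_2\subset\R^p$ be its image under the linear map that sends the pair $\{i,j\}$, $i<j$, to $e_i-e_j$.

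Let $v$ be an element of $\cV_1$ or a difference of two elements. Then $\frac12\|v\|_2\le N(v)\le2\|v\|_2$ and $P_\emptyset(v)=2\|v\|_1/\sqrt q\le2\sqrt2\|v\|_2$. For $\cV_2$, such a $v$ is $2s$-sparse with $Mv=0$, so $N(v)=\omega\|v\|_2$ and $P_\emptyset(v)\le2\sqrt2N(v)$. In both cases $W_\emptyset(v)\le7N(v)$, and \eqref{gram} gives
\begin{equation}\label{iso}
\tfrac12N(v)\le\|Xv\|_2\le2N(v).
\end{equation}
Put
\[
Z_1=\max_{v\in\cV_1}\frac{\ip z{Xv}}{\sqrt m},\qquad Z_2=\max_{v\in\cV_2}\frac{\ip z{Xv}}{\omega\sqrt s}.
\]
Sudakov's inequality states that $\E\max_{a\in\mathcal A}\ip za\ge c\sigma\tau\sqrt{\log|\mathcal A|}$ when the points of $\mathcal A$ are $\tau$-separated. With \eqref{iso}, it gives $\E Z_1\ge c\sigma\sqrt{m\log(eK/m)}$ and $\E Z_2\ge c\sigma\sqrt{s\log(ep/s)}$. Either $m=K$, or $q/2\le m\le q<K$. In both cases $m\log(eK/m)\ge\Phi(q)/2$. Hence
\begin{equation}\label{sud}
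\E(Z_1+Z_2)\ge c\sqrt{\mathcal R}.
\end{equation}

\emph{Step 2: the noise.} Let $\lb>0$ and $f=X(\hb_\lb-\beta)$. Since $z=f+(y-X\hb_\lb)$, \eqref{kkt} gives $\ip z{Xv}\le\|f\|_2\|Xv\|_2+\lb\|v\|_1$ for all $v$. By \eqref{iso},
\begin{equation}\label{small}
Z_1+Z_2\le6\|f\|_2+2\lb\sqrt q .
\end{equation}

\emph{Step 3: the bias.} Fix $v_0\in\cV_2$, with support $S$, and take $\beta=av_0$ with $a>0$. Put $h=\hb_\lb-\beta$. We have $\|h_S\|_1\le\sqrt qN(h)$ and $\sqrt qP_S(h)\le2\|h_{S^c}\|_1$. So \eqref{absorb} yields
\[
\|\beta\|_1-\|\hb_\lb\|_1\le\|h_S\|_1-\|h_{S^c}\|_1\le2\sqrt q\,\|f\|_2 .
\]
Suppose that $\|f\|_2\le\|\beta\|_1/(4\sqrt q)$. Then $\|\hb_\lb\|_1\ge\|\beta\|_1/2$, and \eqref{kkt} gives
\[
\frac\lb2\|\beta\|_1\le\ip{z-f}{X\beta+f}\le\ip z{X\beta}+\|f\|_2\|X\beta\|_2+\frac{\|z\|_2^2}4 .
\]
By \eqref{iso}, $\|\beta\|_1/\|X\beta\|_2\ge(s/2)/(2\omega\sqrt s)=\sqrt q/4$. With $\zeta=\ip z{Xv_0}/\|Xv_0\|_2$, we get
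\begin{equation}\label{large}
\frac{\lb\sqrt q}8\le\zeta+\|f\|_2+\frac{\|z\|_2^2}{4a\|Xv_0\|_2}.
\end{equation}

\emph{Step 4: eliminating $\lb$.} By \eqref{small} and \eqref{large}, for every $z$ and every $\lb>0$,
\[
\|f\|_2\ge\min\Big\{\frac{a\|v_0\|_1}{4\sqrt q},\ \frac1{22}\Big(Z_1+Z_2-16\zeta-\frac{4\|z\|_2^2}{a\|Xv_0\|_2}\Big)\Big\}.
\]
The right side does not depend on $\lb$, and it tends to $(Z_1+Z_2-16\zeta)/22$ as $a\to\infty$. Since $\E\zeta=0$, Fatou's lemma and \eqref{sud} give $\liminf_{a\to\infty}\E\inf_\lb\|f\|_2\ge c\sqrt{\mathcal R}$. Take $a$ large and apply Jensen's inequality. \qed

\section{Checking the conditions on the design and the noise}\label{check}

We prove Proposition \ref{cond}. Put
\[
\varepsilon=\sqrt{(\alpha s\log p+\Phi(q))/n},
\]
so that $\varepsilon\le\delta^2/\sqrt{C_0}$. The constants $C$ below do not depend on $C_0$.

\subsection{Control of the distance to an intersection of slabs}
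The next lemma serves for both the design and the noise. The idea of combining \v Sid\'ak's inequality with Gaussian measure estimates goes back to Gluskin \cite{Glu}.

\begin{lem}\label{slab}
Let $\xi\sim\mathcal N(0,I_n)$. Consider finitely many vectors $v_i$ with $\|v_i\|_2\le1$ and thresholds $\ell_i\ge0$, and put $\nu=\sum_ie^{-\ell_i^2/2}$. With probability at least $1-e^{-x}$, we can write $\xi=\xi_0+\xi_1$ with
\[
|\ip{\xi_0}{v_i}|\le\ell_i\ \text{ for all }i,\qquad \|\xi_1\|_2\le\sqrt{3\nu}+\sqrt{2x}.
\]
\end{lem}

\begin{proof}
Let $I=\{i:e^{-\ell_i^2/2}>1/2\}$, and split $\nu=\nu_1+\nu_2$ into the sums over $I$ and $I^c$. Let $V$ be the orthogonal complement of $\{v_i:i\in I\}$. Its codimension is at most $2\nu_1$. Let $\gamma_V$ be the standard Gaussian measure on $V$, and put
\[
F=\{v\in V:|\ip v{v_i}|\le\ell_i\text{ for all }i\notin I\}.
\]
By \v Sid\'ak's inequality \cite{Sid}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $1-t\ge4^{-t}$ on $[0,1/2]$,
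\[
\gamma_V(F)\ge\prod_{i\notin I}(1-e^{-\ell_i^2/2})\ge4^{-\nu_2}.
\]
By Talagrand's inequality \cite{Tal}, the squared quadratic transport distance from $\gamma_V$ to a probability measure is at most twice the entropy of that measure relative to $\gamma_V$. Applied to $\gamma_V(\cdot\mid F)$, it gives
\[
\int\dist(v,F)^2\,d\gamma_V(v)\le2\log\frac1{\gamma_V(F)}\le3\nu_2 .
\]
Hence $\E\dist(\xi,F)^2\le2\nu_1+3\nu_2\le3\nu$. The distance to $F$ is $1$-Lipschitz, so Gaussian concentration gives the result, with $\xi_0$ the point of $F$ nearest to $\xi$.
\end{proof}

\subsection{Control of the normalization}
The norm $\|Y_j\|_2$ is an $\omega/\sqrt n$-Lipschitz function of $G_j$, with second moment $1$. Its variance is at most $\omega^2/n$, so its mean lies in $[1-\omega^2/n,1]$. By Gaussian concentration and a union bound, with probability at least $1-p^{-\alpha}/3$, for all $j$,
\begin{equation}\label{norm}
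\|X_j-Y_j\|_2=\big|1-\|Y_j\|_2\big|\le\frac{C\varepsilon\omega}{\sqrt s},\qquad \|H_j\|_2\le1+C\varepsilon .
\end{equation}
Thus $\|X_j-\bC_{k_j}\|_2\le(1+C\varepsilon)\omega$. This proves part (1) when $C_0$ is large.

\subsection{Control of the Gram matrix}

\subsubsection{A net}
Put $|u|_s=\|u\|_2+\|u\|_1/\sqrt s$. For each set of $s$ coordinates, take a $1/2$-net of the corresponding unit sphere with at most $5^s$ points. Let $\mathcal U$ be the union of these nets. Then $|\mathcal U|\le(5p)^s$, and every $s$-sparse unit vector lies in $2\operatorname{conv}\mathcal U$.

Cut any $u$ into blocks of $s$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $|u|_s$. Hence
\begin{equation}\label{net}
u=\sum_ia_iu^{(i)},\qquad u^{(i)}\in\mathcal U,\qquad \sum_i|a_i|\le2|u|_s .
\end{equation}

\subsubsection{Control of $H^tH-I$}
For unit vectors $u$ and $h$, the difference $\ip{Hu}{Hh}-\ip uh$ is an average of $n$ independent centered variables with bounded subexponential norm. By Bernstein's inequality, its modulus exceeds $t\le1$ with probability at most $2e^{-cnt^2}$. Take a union bound over $\mathcal U\times\mathcal U$ and use \eqref{net}. With probability at least $1-p^{-\alpha}/3$,
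\begin{equation}\label{HH}
|\ip{Hu}{Hh}-\ip uh|\le C\varepsilon|u|_s|h|_s\qquad\text{for all }u,h .
\end{equation}

\subsubsection{Control of $H^tM$}
Fix $u\in\mathcal U$ and $|S|\le s$. Apply Lemma \ref{slab} to $\xi=Gu$ and the vectors $\bC_k$. Use the threshold $0$ for $k\in\cK_S$ and $\ell=\sqrt{2\log(1+K/q)}$ otherwise. Then
\[
\nu\le s+\frac{Kq}{K+q}\le s+\Phi(q),\qquad \ell^2=\frac{2\Phi(q)}q\le\frac{2\varepsilon^2n}q .
\]
There are at most $(5p)^s(p+1)^s$ pairs $(u,S)$, so we take $x=C\alpha s\log p$. With probability at least $1-p^{-\alpha}/3$, for all these pairs and all $h$,
\[
|\ip{Gu}{Mh}|\le C\varepsilon\sqrt n\,\|Mh\|_2+\ell\|h_{J^c}\|_1\le C\varepsilon\sqrt n\,W_S(h).
\]
By \eqref{net},
\begin{equation}\label{HM}
|\ip{Hu}{Mh}|\le C\varepsilon|u|_sW_S(h)\qquad\text{for all }u,h\text{ and }|S|\le s .
\end{equation}

\subsubsection{Summing up}
Let $\mathcal E$ be the event on which \eqref{norm}, \eqref{HH} and \eqref{HM} hold. Since $\|u_S\|_1\le\sqrt s\|u\|_2$, we have $\omega|u|_s\le2W_S(u)$. Expanding $Y=M+\omega H$, we get on $\mathcal E$
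\[
\big|\ip{Yu}{Yh}-\ip{Mu}{Mh}-\omega^2\ip uh\big|\le C\varepsilon W_S(u)W_S(h).
\]
In particular $\|Yu\|_2\le CW_S(u)$. By \eqref{norm},
\[
\|(X-Y)u\|_2\le C\varepsilon\omega\|u\|_1/\sqrt s\le C\varepsilon W_S(u).
\]
So replacing $Y$ by $X$ changes the inner product by at most $C\varepsilon W_S(u)W_S(h)$. This proves part (2) when $C_0$ is large.

\subsection{Control of the noise}
Fix a design in $\mathcal E$. Apply Lemma \ref{slab} to $\xi=z/\sigma$, with the following vectors:
\begin{itemize}
\item $X_j$ for $j\in S$ and $\bC_k$ for $k\in\cK_S$, with threshold $0$;
\item $\bC_k$ for $k\notin\cK_S$, with threshold $\lb/(2\sigma)$;
\item $(X_j-\bC_{k_j})/((1+\delta^2)\omega)$ for all $j$, with threshold $L$.
\end{itemize}
They have norm at most $1$ by part (1). Since $pe^{-L^2/2}=s$, we have $\nu\le3s+Ke^{-\lb^2/(8\sigma^2)}$. So with probability at least $1-e^{-x}$, we can write $z=z_0+z_1$ with $\|z_1\|_2\le\rho$ and
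\[
|\ip{z_0}{X_j}|\le
\begin{cases}
0,& j\in S,\\
\eta_0,& j\in J\setminus S,\\
\eta_0+\lb/2,& j\notin J.
\end{cases}
\]
This gives \eqref{noise} and completes the proof of Proposition \ref{cond}. \qed

\section{Conclusion}

Under a Gaussian mixture design with incoherent centers, the LASSO with the usual tuning estimates $X(\beta-d)$ at the fast rate, where $d$ is the part of $\beta$ cancelled between opposite signs inside the clusters. Nearly parallel columns therefore spoil the fast rate only when their coefficients disagree in sign. A smaller $\lb$ reduces the cancellation but lets in noise along the centers, and Theorem \ref{thC} gives the order of the best compromise. We have not optimized the numerical constants or the power of $\delta$ in Assumption \ref{an}. For ill-conditioned centers, Theorem \ref{thC} gives only the upper bound.

\end{document}
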